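# Optimal Oracle-Based Filtering for Combinatorial Chance Constraints at Small Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a combinatorial chance constraint can be filtered by calling a solver for its deterministic weighted version. The weights are independent and nonnegative, with arbitrary finite distributions. The solver is a $\beta$-approximate linear minimization oracle. We allow the threshold to grow by a factor $\rho$ and the risk of exceeding it by a factor $c$. For all sufficiently small risks, polynomial time suffices if
$$\ln\frac{\rho}{\rho-1}+\frac1c<\frac1\beta ,$$
whereas exponentially many calls are needed in the worst case if the reverse strict inequality holds. With an exact oracle, a constant factor in the risk is therefore attainable for $\rho>e/(e-1)$ and unattainable for smaller $\rho$. We also show that, at every risk level, a single linear inequality gives the factors $\rho=4$ and $c=2$. For `chance-alldifferent`, this guarantee costs one propagation of a weighted `alldifferent` constraint.

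## 1 Introduction

A plan made from uncertain data is usually required to stay within its budget with high probability. Constraint programming expresses this requirement through global chance constraints [16]. Solvers already contain efficient propagators for many deterministic weighted constraints, and one would like to reuse them when the weights are random.

Cire, Coban and van Hoeve [2] pursued this idea for `chance-alldifferent` and other flow-based constraints. They proved that deciding consistency is NP-hard and proposed two filters based on minimum-cost flows. One prices an arc by its smallest weight, and the other by the probability of its most likely weight. Both operate on a policy tree that may be exponentially large, and neither has an approximation guarantee. This leaves a basic question: how much of a chance constraint can deterministic cost computations detect, if the costs are chosen as well as possible?

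We answer this question for independent nonnegative weights and small risks. Suppose some solution exceeds the threshold $t$ with probability at most $\delta$. Using only a $\beta$-approximate oracle for linear costs, we want a solution that exceeds $\rho t$ with probability at most $c\delta$. We prove three results.

First, if $\ln\frac{\rho}{\rho-1}+\frac1c>\frac1\beta$, this takes exponentially many oracle calls, even with randomization (Theorem 1).

Second, if $\frac1{\rho-2}+\frac1c\le\frac1\beta$ and $\rho>2$, one call with explicit real costs suffices, for every $\delta$ (Theorem 2).

Third, and this is the main result, if $\ln\frac{\rho}{\rho-1}+\frac1c<\frac1\beta$, deterministic polynomial time suffices for every $\delta$ below a constant $\delta_0(\beta,\rho,c)$ (Theorem 3). The risk may be exponentially small, and no assumption is made on the shape of the distributions.

Theorems 1 and 3 determine the trade-off at small risk, except on the boundary curve itself. The lower bound concerns oracle algorithms. It does not exclude better algorithms that exploit the structure of a particular constraint.

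## 2 Chance Constraints and Related Work

Stochastic constraint programs [20] can be compiled into deterministic ones by enumerating scenarios [19]. Hnich et al. [5] build filters for global chance constraints from the corresponding deterministic propagators. These methods represent scenarios or policies explicitly, which takes exponential space when there are many independent weights.

Nikolova [14] obtained approximation schemes from linear optimization oracles for Gaussian weights. For general distributions, Li and Deshpande [11] and Li and Yuan [12] achieve threshold $(1+\varepsilon)t$ and risk $\delta+\varepsilon$. They need a stronger tool, namely an exact-weight or multi-objective algorithm. Where such a tool exists, as it does for assignments, their factors are better than ours for fixed $\delta$. Their additive error gives no polynomial-time relative guarantee as $\delta\to0$. De [3] avoids relaxing the threshold in knapsack problems with restricted distributions, also with additive error in the risk. Swamy [18] trades budget against risk in LP-based two-stage covering problems.

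Our costs use the effective bandwidth of Hui [6] and the separation of large from small outcomes of Kleinberg, Rabani and Tardos [10]. Quantiles of independent sums can be estimated up to constants from their summands [4, 9], and Molinaro [13] uses an estimate of a similar kind to reduce moment maximization to linear optimization. Some pair of constant factors is thus to be expected from earlier techniques. Our contribution is the exact trade-off, together with the small explicit factors of Theorem 2.

## 3 Approximate Consistency

Let $E$ be a set of $n$ elements and let $\mathcal F\subseteq 2^E$ be a nonempty family of solutions. Each $i\in E$ has a random weight $W_i\ge0$. The weights are independent, and each is given by a finite list of rational values and probabilities. We write $W(S)=\sum_{i\in S}W_i$, and use the same notation for costs.

For $t>0$ and $\delta>0$, a set $S\in\mathcal F$ is *$(t,\delta)$-feasible* if
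$$\Pr(W(S)>t)\le\delta .$$
When $E$ consists of the variable-value pairs and $\mathcal F$ of the matchings covering all variables, this is `chance-alldifferent`$(X,W,t,1-\delta)$.

A *$\beta$-oracle* receives nonnegative costs on $E$ and returns a member of $\mathcal F$ whose cost is at most $\beta$ times the minimum. A *$(\rho,c)$-algorithm* receives the distributions and rational $t,\delta$, and accesses $\mathcal F$ only through the oracle. It must either return a $(\rho t,c\delta)$-feasible set or correctly report that no $(t,\delta)$-feasible set exists. Throughout, $\beta\ge1$, $\rho>1$ and $c\ge1$ are fixed rationals. If $c\delta\ge1$, any member of $\mathcal F$ is a valid answer, so we assume $c\delta<1$.

*Example 1.* A slow element has weight $t/100$. An unreliable element has weight $100t$ with probability $\delta/100$, and weight $0$ otherwise. A solution with 100 elements of each kind is $(t,\delta)$-feasible. Suppose $\mathcal F$ also contains a solution of 199 slow elements and a solution of 199 unreliable elements. Any positive costs that depend only on the kind of an element prefer one of these two. The first needs threshold $1.99t$, and the second has risk about $1.99\delta$. □

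The example suggests the boundary $1/\rho+1/c=1$ for an exact oracle. The true boundary is less favorable, because events of very different probabilities can interact.

## 4 Hardness of Oracle-Based Filtering

We hide one feasible solution among many decoys, as is usual in oracle lower bounds (see, e.g., [17]). The logarithm comes from the choice of distributions.

**Theorem 1.** *Suppose $\ln\frac{\rho}{\rho-1}+\frac1c>\frac1\beta$, and let $\delta_0>0$. Every randomized $(\rho,c)$-algorithm that is correct with probability at least $2/3$ on instances with $\delta\le\delta_0$ makes $2^{\Omega(n)}$ calls in the worst case, for infinitely many $n$. The distributions used have encoding length polynomial in $n$. For $\beta=1$, the bound holds even if negative costs are allowed.*

*Proof.* Let $t=1/\rho$ and $g=1-t$. Since $\int_0^t\frac{dx}{g+x}=\ln\frac{\rho}{\rho-1}$, there is an integer $J$ such that, with $x_j=jt/J$,
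$$\frac1c+\sum_{j=1}^J\frac{t/J}{g+x_j}>\frac1\beta .$$
Choose positive rationals $w_0,\dots,w_J$ with sum $1/\beta$, and a rational $\eta\in(0,1)$, such that
$$c(1+\eta)w_0<1-\eta,\qquad (1+\eta)w_j(g+x_j)<t/J\quad(1\le j\le J).\tag{1}$$
Let $N$ be a large integer for which $k=\eta N$ and all $N_j=N/w_j$ are integers.

The ground set consists of a special element $*$ and pools $U_0,\dots,U_J$. Each pool has $PN$ elements, where $P$ is a large constant. Put $p_j=2^{-n^{2j}}$ and $\delta=p_{J+1}$. Weights are zero except in the following outcomes.

- An element of $U_0$ has weight $2$ with probability $(1-\eta)\delta/(N+k)$.
- For $j\ge1$, an element of $U_j$ has weight $t/(J(N+k))$ with probability $p_j$.
- For $1\le j<J$, the special element has weight $t-x_j$ with probability $2c\delta p_j^{-n}$.

A *decoy of kind $j$* consists of $*$, any $k$ elements of each pool, and any $N_j$ further elements of $U_j$. The hidden solution $S^*$ consists of $*$ and $N+k$ uniformly random elements of each pool. The family $\mathcal F$ consists of $S^*$ and all decoys.

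*The hidden solution is feasible.* Its weight exceeds $t$ only in two cases. Either an element of $U_0$ has positive weight, or $W_*=t-x_j$ for some $j<J$ and an element of a pool $U_l$ with $l>j$ has positive weight. For large $N$, the probability of this is at most
$$(1-\eta)\delta+\sum_{j=1}^{J-1}2c\delta p_j^{-n}\cdot np_{j+1}\le\delta .$$

*No decoy is $(1,c\delta)$-feasible.* A decoy of kind $0$ has risk at least $(1-o(1))(1-\eta)\delta/((1+\eta)w_0)$, which exceeds $c\delta$. Consider a decoy of kind $j\ge1$. With probability at least $2c\delta p_j^{N_j-n}>c\delta$, we have $W_*\ge t-x_j$ and all its $N_j$ further elements have positive weight. By (1), its total weight then exceeds $(t-x_j)+(g+x_j)=1$. The algorithm must therefore output $S^*$.

*A fixed query rarely reveals $S^*$.* Fix a cost vector and sort each pool by cost. Let $B=k+\max_jN_j$, and call the first $B$ elements of each pool cheap. For $P$ large enough, the probability that $S^*$ contains more than $k$ cheap elements of a given pool is at most
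$$\binom{N+k}{k}\Big(\frac{B}{PN}\Big)^k\le2^{-N}.$$
Suppose this happens in no pool. Let $a_j$ be the $B$-th smallest cost in $U_j$. Let $A$ be the total cost of $*$ and the first $k$ elements of every pool. Then $S^*$ costs at least $A+N\sum_ja_j$, and the cheapest decoy of kind $j$ costs at most $A+Na_j/w_j$.

Averaging with weights $\beta w_j$ shows that some decoy costs at most $A+\beta N\sum_ja_j$. Hence the cheapest decoy is a legal answer. For $\beta=1$, this argument does not use the signs of the costs.

Let the oracle return the cheapest decoy, with fixed tie-breaking, whenever that is legal, and $S^*$ otherwise. Fix the algorithm's random bits and simulate it for $Q$ calls, always answering with the cheapest decoy. This simulation is independent of $S^*$. It differs from the real execution with probability at most $Q(J+1)2^{-N}$, and it outputs $S^*$ with probability at most $2^{-N}$. Success probability $2/3$ therefore requires $Q=2^{\Omega(N)}=2^{\Omega(n)}$. □

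## 5 Filtering with Deterministic Costs

### 5.1 Filtering Based on a Single Inequality

The following lemma is an exponential-moment form of the Poisson bound on recurrences of Klass and Nowicki [8]. We give a direct proof.

**Lemma 1.** *Let $V_1,\dots,V_n\in[0,1]$ be independent, with $p=\Pr(\sum_i V_i\le1)>0$. For $\theta>0$ and $z=e^{2\theta}$, we have $\mathbb E\,e^{\theta\sum_i V_i}\le e^\theta p^{1-z}$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Let $u_j=\Pr(V_1+\dots+V_j\le1)$. The partial sums first exceed $1$ at index $j$ with probability $u_{j-1}-u_j$, and the partial sum is then at most $2$. By independence, $\Pr(V_{j+1}+\dots+V_n\le1)\ge p/u_j$. Hence
$$\mathbb E\,e^{\theta\sum_i V_i}\le e^\theta p+\sum_j(u_{j-1}-u_j)\,z\,e^\theta\Big(\frac{u_j}p\Big)^{z-1}\le e^\theta\Big(p+p^{1-z}\int_p^1zu^{z-1}\,du\Big)=e^\theta p^{1-z}.\quad\square$$

Define
$$\theta=\tfrac12\ln\tfrac1{c\delta},\qquad A=-\ln(1-c\delta),\qquad B=\ln\big(1+c\delta(e^{\rho\theta}-1)\big),$$
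and give element $i$ the cost
$$f_i=\frac{-\ln\Pr(W_i\le t)}{A}+\frac{\ln\mathbb E[e^{\theta W_i/t}\mid W_i\le t]}{B}.\tag{2}$$
If $\Pr(W_i\le t)=0$, put $f_i=2$.

**Theorem 2.** *Let $\rho>2$, $\tau=\frac1{\rho-2}+\frac1c\le1$ and $0<\delta<1/c$. For every $S\subseteq E$,*
$$\Pr(W(S)>t)\le\delta\ \Longrightarrow\ f(S)\le\tau,\qquad\quad f(S)\le1\ \Longrightarrow\ \Pr(W(S)>\rho t)\le c\delta .$$
*In particular, if $\tau\le1/\beta$, one oracle call with costs $f$ gives a $(\rho,c)$-algorithm.*

*Proof.* Scale so that $t=1$. Both hypotheses exclude elements with $\Pr(W_i\le1)=0$. Let $V_i$ be $W_i$ conditioned on $W_i\le1$. Put $H_1=-\sum_{i\in S}\ln\Pr(W_i\le1)$ and $\Lambda=\ln\mathbb E\,e^{\theta V(S)}$, so that $f(S)=H_1/A+\Lambda/B$.

Suppose $f(S)\le1$. Markov's inequality for $e^{\theta V(S)}-1$ and convexity give
$$\Pr(V(S)>\rho)\le c\delta\,\frac{e^\Lambda-1}{e^B-1}\le c\delta\,\frac\Lambda B .$$
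Thus $\Pr(W(S)\le\rho)\ge e^{-H_1}(1-c\delta)^{\Lambda/B}=(1-c\delta)^{f(S)}\ge1-c\delta$.

Now suppose $\Pr(W(S)>1)\le\delta$. With $H_2=-\ln\Pr(V(S)\le1)$, we have $H_1+H_2\le H:=-\ln(1-\delta)$. Lemma 1, with $z=1/(c\delta)$, gives
$$f(S)\le\frac\theta B+\max\Big\{\frac HA,\ \frac{(z-1)H}B\Big\}.$$
Write $k=\rho-2$ and $\eta=1-c\delta$, so that $e^B=\eta+(1-\eta)^{-k/2}$. Then $\theta/B\le1/k$, and $H/A\le1/c$ by convexity.

Since $1/(1-\delta)\le 1/(1-1/c)\le k$, we have $H\le\delta+\frac{\delta^2}{2(1-\delta)}\le\delta(k+1)/2$. Therefore $(z-1)H\le\eta(k+1)/(2c)$, and it remains to show that $B\ge\eta(k+1)/2$. Put $x=k\eta/2$. Using $-\ln(1-\eta)\ge\eta+\eta^2/2$ and $e^{-x}+x/2\ge0.8$, we obtain
$$e^B\ge\eta+e^x(1+x\eta/2)\ge e^x(1+0.8\eta)\ge e^{x+\eta/2}.$$

The algorithm returns the oracle's answer if its cost is at most $1$, and otherwise reports infeasibility. □

When $\tau<1/\beta$, rational approximations of (2) with constant relative error suffice.

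For given $c>\beta$, Theorem 2 attains $\rho=2+(1/\beta-1/c)^{-1}$. Since $\ln\frac\rho{\rho-1}\ge\frac1{\rho-1/2}$, Theorem 1 shows that subexponentially many calls can lower this value by at most $3/2$.

### 5.2 Filtering Based on Many Cost Vectors

**Theorem 3.** *Suppose $\ln\frac{\rho}{\rho-1}+\frac1c<\frac1\beta$. There are a constant $\delta_0>0$ and a deterministic $(\rho,c)$-algorithm for all instances with $\delta\le\delta_0$ that runs in time polynomial in the input length.*

We describe the algorithm here and prove its correctness in Sections 5.3 and 5.4.

**Parameters.** Choose rationals $T\in(1/\rho,1)$ and $c_0\in(0,c)$ such that $g=1-T$ satisfies
$$\beta\big(\ln(1/g)+1/c_0\big)<1.\tag{3}$$
In particular, $g>1/e>0.36$. We then choose, in this order, a small rational $\varepsilon>0$, a large integer $K$ and a small $\delta_0$. Scale the weights so that $t=T-8\varepsilon$. For small $\varepsilon$ we have $1+23\varepsilon\le\rho t$. Define
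$$y_k=2(1+\varepsilon)^{-k}\quad(0\le k\le K),\qquad\sigma=y_K,\qquad R=\lceil4/(\varepsilon\sigma)\rceil,$$
$$\theta_0=\lfloor\varepsilon/\sigma\rfloor,\qquad D=\varepsilon\theta_0,\qquad L=\ln(1/\delta),\qquad\Theta=\{\theta_0,\theta_0+1,\dots,\lceil L/\varepsilon\rceil\}.$$

We use three conventions.

- Constants in $O(\cdot)$ do not depend on $\varepsilon$, $K$ or the instance.
- The symbol $C_\varepsilon$ denotes constants that may depend on $\varepsilon$, but not on $K$ or the instance. We take $K$ so large that $\sigma\le\varepsilon^3$, $D\ge10$, and $C_\varepsilon\le\varepsilon e^{D/4}$ for each such constant below.
- The notation $o(\cdot)$ refers to $\delta\to0$ with $\varepsilon$ and $K$ fixed, uniformly over instances.

**Jumps and small parts.** Element $i$ *jumps* if $W_i>\sigma$. The *class* of the jump is the least $k$ with $W_i>y_k$. Let $\pi_{ik}$ be the probability that $i$ makes a jump of class $k$.

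Let $Z_i$ have the law of $W_i$ given $W_i\le\sigma$, with $Z_i=0$ if that event is impossible. We generate the jumps independently of the $Z_i$, and set $W_i=Z_i$ when $i$ does not jump. Thus $Z_i\le W_i$. The effective bandwidth
$$\varphi_i(\theta)=\theta^{-1}\ln\mathbb E\,e^{\theta Z_i}$$
is nonnegative and nondecreasing in $\theta$.

**The algorithm.** Call the oracle on every cost vector that is zero on a set $H$ of at most $R(K+1)$ elements and equals
$$\sum_{k=0}^K\xi_k\pi_{ik}+\sum_{j=0}^J\mu_j\varphi_i(\theta^{(j)})\tag{4}$$
for $i\notin H$. Here $J\le1/\varepsilon$, each $\theta^{(j)}$ lies in $\Theta$, and the coefficients $\xi_k,\mu_j$ are powers of $1+\varepsilon$ in $[\delta,\delta^{-2}]$. Costs are rounded up to rationals within a factor $1+\varepsilon$. The number of calls is polynomial in $n$ and $L$.

For each answer, round the weights up to multiples of $\varepsilon/n$. Compute by dynamic programming the probability that the rounded total exceeds $1+23\varepsilon$. Return an answer for which this probability is at most $c\delta$. If there is none, report infeasibility.

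Any returned set is $(\rho t,c\delta)$-feasible. It remains to show that, if a $(t,\delta)$-feasible set $S^*$ exists, some answer $S$ satisfies
$$\Pr(W(S)>1+22\varepsilon)\le(c_0+O(\varepsilon))\delta.\tag{5}$$

Controlling the small parts at all scales will cost $\ln(1/g)$, and controlling single jumps will cost $1/c_0$. The difficulty is failure through several jumps, whose probability is not linear in $S$. We show that whenever such failures matter, the small parts of $S^*$ leave enough room to pay for them.

### 5.3 Structure of a Feasible Solution

Fix $S^*$. For each $k$, take the $R$ elements of $S^*$ with the largest values of $\Pr(W_i>y_k)$, or all of $S^*$ if it has fewer elements. Let $H$ be the union of these sets, and let $G=W(H)$. Enumerating a few exceptional elements is a standard device, used for example in [12].

For $S\subseteq E$, let $Z(S)$, $\varphi_S$ and $\pi_k(S)$ denote the sums of $Z_i$, $\varphi_i$ and $\pi_{ik}$ over $i\in S\setminus H$. Put
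$$X=W(S^*),\qquad Z^*=Z(S^*),\qquad F(x)=\Pr(G+Z^*>x)\le\Pr(X>x),$$
$$\lambda_k^*=\sum_{l\le k}\pi_l(S^*),\qquad\lambda_k=\max\{\delta,\lambda_k^*\}.$$
A *pattern* is a multiset $M$ of classes whose size $\|M\|=\sum_{k\in M}y_k$ is at most $4$. We write $\lambda^M=\prod_{k\in M}\lambda_k$. A pattern is *coarse* if $y_k>\varepsilon$ for all its members. There are at most $C_\varepsilon$ coarse patterns.

**Lemma 2.** *We have $\lambda_K=o(1)$. For every pattern $M$,*
$$\lambda^MF(T+\varepsilon-\|M\|)\le\delta\prod_{k\in M}\frac5{y_k}.$$
*For coarse $M$, the right-hand side is at most $C_\varepsilon\delta$.*

*Proof.* Let $x\le T$ and $y=y_k$, and consider the event $\mathcal A=\{x-y+1/R<X\le x\}$. On $\mathcal A$, fewer than $R$ elements of $S^*$ have weight above $1/R$. By the choice of $H$, on $\mathcal A$ we therefore have
$$\sum_{i\in S^*}\Pr(W_i>y)\,\mathbf 1[W_i\le1/R]\ge\lambda_k^*.$$
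Taking expectations and using the independence of $W_i$ and $X-W_i$,
$$\lambda_k^*\Pr(\mathcal A)\le\sum_{i\in S^*}\Pr(W_i>y,\ x-y<X-W_i\le1)\le(1+1/y)\Pr(X>x).$$
The last step holds because each event in the sum implies $X>x$, and at most $1+1/y$ of them occur together. Consequently
$$\min\{1,\lambda_k^*\}\Pr(X>x-y+1/R)\le(5/y)\Pr(X>x).$$

Apply this once for each member of $M$, starting from $x=T$. There are at most $4/\sigma$ members, so the terms $1/R$ add up to at most $\varepsilon$. This proves the claimed inequality with $\min\{1,\lambda_k^*\}$ in place of $\lambda_k$.

If $M$ consists of $\lceil1/\sigma\rceil$ copies of $K$, the argument of $F$ is negative. Hence $\lambda_K^*=o(1)$, and the minima can be dropped. Finally, if $\lambda_k=\delta$ for some $k\in M$, then $\lambda^M\le\delta$ and the claim is immediate. □

For $I\ge0$, define
$$q(I)=\min_{\theta\in\Theta}\big(\varphi_{S^*}(\theta)+I/\theta\big),\qquad m=q(0)=\varphi_{S^*}(\theta_0).$$
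This is a discretized entropic value-at-risk [1]. The function $q$ is concave and nondecreasing, and it satisfies
$$q(I+I')\le q(I)+q(I')-m,\qquad q(I+D)\le q(I)+\varepsilon.\tag{6}$$
The classical exponential change of measure relates it to the true quantiles of $Z^*$.

**Lemma 3.**

*(a) $\Pr(Z^*>m-3\varepsilon)\ge1-\varepsilon$.*

*(b) $q(L)\le T$.*

*(c) If $0\le I\le L$ and $\Pr(Z^*>x)\le e^{D/2-I}$, then $q(I)\le\max\{m,x\}+5\varepsilon$.*

*Proof.* We have $\operatorname{Var}Z^*\le\sigma\,\mathbb EZ^*$ and $\Pr(Z^*>t)\le\delta$, so Chebyshev's inequality forces $\mathbb EZ^*<1$. Let $\Lambda(\theta)=\ln\mathbb E\,e^{\theta Z^*}$. Since $\Lambda$ is convex and $\theta_0\sigma\le\varepsilon$,
$$\mathbb EZ^*\le m\le\Lambda'(\theta_0)\le e^\varepsilon\,\mathbb EZ^*\le\mathbb EZ^*+2\varepsilon.\tag{7}$$
Chebyshev's inequality now gives (a). It follows that $m\le t+3\varepsilon=T-5\varepsilon$.

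We next prove (c) for $x\le1$. We may assume $x\ge m$, and by (6) also $I>D$. Suppose that $q(I)>x+5\varepsilon$. Then $q(I-D)>x+4\varepsilon$.

At $\theta_1=\max\Theta$ we have $q(I-D)\le\Lambda'(\theta_1)+\varepsilon$. Together with (7), this gives a real $\theta\in[\theta_0,\theta_1]$ with $\Lambda'(\theta)=x+3\varepsilon$. Under the measure with density $e^{\theta Z^*-\Lambda(\theta)}$, the summands remain independent. The sum $Z^*$ has mean $x+3\varepsilon$ and variance at most $2\sigma$, so it lies in $(x,x+4\varepsilon)$ with probability at least $1/2$. Therefore
$$\Pr(Z^*>x)\ge\tfrac12e^{\Lambda(\theta)-\theta(x+4\varepsilon)}\ge\tfrac12e^{\Lambda(\lfloor\theta\rfloor)-\lfloor\theta\rfloor(x+4\varepsilon)-2}\ge\tfrac12e^{D-I-2}.$$
The last step uses $\lfloor\theta\rfloor\in\Theta$ and $q(I-D)>x+4\varepsilon$. This contradicts the hypothesis of (c).

Taking $x=t$ and $I=L$ gives (b), which in turn gives (c) for $x>1$. □

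We introduce
$$u=T-m,\qquad h=g+m=1-u,\qquad r=\tfrac12\big(T-q(L)\big).$$
Thus $0\le2r\le u$, and $2r$ is the room left by the small parts. Call class $k$ *heavy* if $y_k>u/2+2\varepsilon$. The next lemma bounds, in terms of $r$, how far $G$ and several jumps can overshoot $u$ with non-negligible probability.

**Lemma 4.** *Let $M$ be a coarse pattern with at least two members, and suppose that*
$$\lambda^M\Pr(G>u+x-\|M\|)>e^{-D/4}\delta.\tag{8}$$
*Then $x\le2r+18\varepsilon$. If some member of $M$ is not heavy, then $x\le r+14\varepsilon$.*

*Proof.* Let $k$ be a member with the smallest value $y=y_k$, and let $\gamma=-\ln\lambda_k\in[0,L]$. Apply Lemma 2 to $M$ with one copy of $k$ removed. Since $G$ and $Z^*$ are independent, comparison with (8) gives
$$\Pr(Z^*>m+y-x+\varepsilon)\le C_\varepsilon e^{D/4}\lambda_k\le e^{D/2-\gamma}.$$
This probability is $o(1)$, so Lemma 3(a) implies $y-x+4\varepsilon\ge0$. Lemma 3(c) then yields
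$$q(\gamma)-m\le y-x+9\varepsilon.\tag{9}$$

Lemma 2 for the pattern $\{k\}$ gives $\Pr(Z^*>T+\varepsilon-y)\le C_\varepsilon\delta/\lambda_k$. This is also $o(1)$, because $\lambda_k^2\ge\lambda^M>e^{-D/4}\delta$. In the same way we obtain $q(L-\gamma)\le T-y+9\varepsilon$. By (6) and (9),
$$T-2r=q(L)\le T-x+18\varepsilon .$$

If some member is not heavy, then $k$ is not heavy, and so $m\le T-2y+4\varepsilon$. It follows that
$$q(\max\{0,L-2\gamma\})\le T-2y+9\varepsilon .$$
Indeed, this is immediate if $L\le2\gamma$, and otherwise it follows from Lemma 2 for $\{k,k\}$ and Lemma 3(c). Using (6) and (9) twice gives $T-2r\le T-2x+27\varepsilon$. □

The failures that Lemma 4 does not exclude are measured by
$$a(S)=F(T)+\sum_k\pi_k(S)F(T+\sigma-y_k),\qquad b(S)=\sum_{k\text{ heavy}}\pi_k(S).$$

**Lemma 5.** $a(S^*)+b(S^*)^2/2\le(1+O(\varepsilon))\delta$.

*Proof.* Let $b_i$ be the probability that $i$ makes a heavy jump. Consider three disjoint cases for the jumps in $S^*\setminus H$.

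- If there is no jump, then $X=G+Z^*$.
- If there is exactly one, of class $k$, then $X\ge G+Z^*-\sigma+y_k$.
- If there are exactly two, both heavy, then $X>T$ whenever $Z^*>m-3\varepsilon$.

The jumps are independent of $G$ and $Z^*$, and the remaining elements make no jump with probability at least $1-\lambda_K$. Summing over pairs in $S^*\setminus H$, we get
$$(1-\lambda_K)\Big(a(S^*)+(1-\varepsilon)\sum_{i<j}b_ib_j\Big)\le\delta.\tag{10}$$

If $S^*=H$, we are done. Otherwise let $p=\max_{i\in S^*\setminus H}b_i$. The set $H$ contains $R$ elements with $b_i\ge p$. If two of them make heavy jumps and $Z^*>m-3\varepsilon$, then $X>T$. Hence $\Pr(\mathrm{Bin}(R,p)\ge2)\le2\delta$.

This probability is at least $\min\{1,Rp\}^2/(4e)$, so $p\le5\sqrt\delta/R=O(\varepsilon\sqrt\delta)$. Finally, $2\sum_{i<j}b_ib_j\ge b(S^*)^2-p\,b(S^*)\ge(b(S^*)-p)^2$. Together with (10), this proves the lemma. □

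### 5.4 A Separating Cost Vector

Let $J=\lceil(q(L)-m)/\varepsilon\rceil$. For $0\le j\le J$, let $\theta^{(j)}$ be the largest $\theta\in\Theta$ with $\varphi_{S^*}(\theta)\le m+j\varepsilon$. Define
$$\ell_0=h-r,\qquad\ell_j=h+j\varepsilon\quad(1\le j\le J),\qquad\kappa=\min\{1,r/\ell_0\}.$$
Note that $\ell_0\ge g-T/2>0.04$. Put $\mu_j=1/\ell_j-1/\ell_{j+1}$ for $j<J$, and $\mu_J=1/\ell_J$. These weights have the form of the equal-revenue distribution familiar from pricing. Define
$$\Phi(S)=\sum_{j=0}^J\mu_j\varphi_S(\theta^{(j)}),\qquad A(S)=\frac{a(S)}{c_0\delta},\qquad B(S)=\frac{b(S)}{\sqrt{2c_0\delta}},$$
$$\Psi(S)=\Phi(S)+A(S)+\kappa B(S)+\varepsilon\sum_{k=0}^K2^{-k}\frac{\pi_k(S)}{\lambda_k}.$$

**Lemma 6.** $\Psi(S^*)\le\ln(1/g)+1/c_0+O(\varepsilon)$.

*Proof.* Summation by parts gives
$$\Phi(S^*)\le\frac m{\ell_0}+\sum_{j=1}^J\frac\varepsilon{\ell_j}\le\frac m{\ell_0}+\ln\frac{1-2r+\varepsilon}h .$$
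Lemma 5 and the inequality $\kappa B\le B^2+\kappa^2/4$ give $A(S^*)+\kappa B(S^*)\le1/c_0+\kappa^2/4+O(\varepsilon)$. The last term of $\Psi(S^*)$ is at most $2\varepsilon$. It therefore suffices to prove
$$\frac m{\ell_0}+\frac{\kappa^2}4\le\ln\frac hg-\ln(1-2r).$$

The right-hand side is at least $m/h+2r/(1-r)$. Since $h=\ell_0+r$, we have $\kappa^2/4\le r/(2h)$ and $m/\ell_0-m/h=mr/(\ell_0h)$. So it is enough to show that
$$\frac m{\ell_0}+\frac12\le\frac{2h}{1-r}.\tag{11}$$
Recall that $m=h-g\le h-0.36$.

If $r\le1/6$, put $d=h-1/6\le\ell_0$. The left side of (11) is at most $3/2-0.19/d$, and the right side is at least $1/3+2d$. The claim follows from $2d+0.19/d\ge2\sqrt{0.38}>7/6$.

If $r>1/6$, put $d=h-1/3$. From $2r\le1-h$ we get $\ell_0\ge3d/2$. The left side of (11) is at most $7/6-4/(225d)$, and the right side is at least $0.8+2.4d$. The claim follows from $2.4d+4/(225d)\ge2\sqrt{9.6/225}>0.4$. □

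**Lemma 7.** *Every $S\subseteq E$ with $\Psi(S)\le1$ satisfies (5).*

*Proof. The small parts.* Since $\varphi_S$ is nondecreasing, $\varphi_S(\theta^{(j)})\le\ell_j\Phi(S)\le\ell_j$ for all $j$. In particular, $m'=\varphi_S(\theta_0)$ satisfies
$$m'\le\ell_0\Phi(S)\le h-r.\tag{12}$$
If $\theta\in\Theta$ and $\varphi_{S^*}(\theta)\le q(L)$, take the least $j$ with $\varphi_{S^*}(\theta)\le m+j\varepsilon$. Then $\varphi_S(\theta)\le\ell_j\le\varphi_{S^*}(\theta)+g+\varepsilon$. For $0\le I\le L$, this applies to the minimizer in the definition of $q(I)$. Chernoff's bound at that minimizer, and at $\theta_0$, gives
$$\Pr\big(Z(S)>q(I)+g+2\varepsilon\big)\le e^{-I-D},\qquad\Pr\big(Z(S)>m'+\varepsilon\big)\le e^{-D}.$$
We deduce that, for every real $x$,
$$\Pr\big(Z(S)>\max\{x+g+10\varepsilon,\ m'+\varepsilon\}\big)\le2e^{-D}\big(\Pr(Z^*>x)+\delta\big).\tag{13}$$
For $x\le m-3\varepsilon$, use the second bound and Lemma 3(a). For larger $x$, use the first bound with $e^{-I}=\max\{\delta,\Pr(Z^*>x)\}$, for which Lemma 3(c) gives $q(I)\le x+8\varepsilon$.

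*Decomposition by patterns.* For a pattern $M$ with $n_k$ members of class $k$, let $\nu(M)=\prod_k\pi_k(S)^{n_k}/n_k!$. This bounds the probability that the jumps in $S\setminus H$ include $M$.

If $W(S)>1+22\varepsilon$, these jumps include a pattern $M$ with
$$G+Z(S)>1+20\varepsilon-\|M\| .$$
To see this, consider the multiset of the classes of all the jumps. If its size is below $2$, take it as $M$. It has no member of class $0$, so the jumps total at most $\|M\|+2\varepsilon$. Otherwise take a submultiset with size in $[2,4]$, for which the inequality is trivial.

The jumps, $G$ and $Z(S)$ are independent. Let $\Delta=h-m'$, so that $\Delta\ge r$ and $1-m'=u+\Delta$. Split according to whether $Z(S)\le m'+\varepsilon$, and in the other case apply (13) conditionally on $G$. This gives
$$\Pr(W(S)>1+22\varepsilon)\le\sum_M\nu(M)(P_M+Q_M),$$
where
$$P_M=\Pr(G>u+\Delta+19\varepsilon-\|M\|),\qquad Q_M=2e^{-D}\big(F(T+10\varepsilon-\|M\|)+\delta\big).$$
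Lemma 3(a) and the hypothesis $\Psi(S)\le1$ give, respectively,
$$(1-\varepsilon)P_M\le F(T+16\varepsilon-\|M\|),\qquad\pi_k(S)\le2^k\lambda_k/\varepsilon.\tag{14}$$

*Patterns that are not coarse.* Remove a member $k$ with $y_k\le\varepsilon$ and apply Lemma 2 to the rest. By (14), $\nu(M)(P_M+Q_M)$ is at most $\lambda_k\delta$ times a constant depending on $\varepsilon$ and $K$. These patterns contribute $o(\delta)$ in total.

*Coarse patterns.* Here $\nu(M)\le C_\varepsilon\lambda^M$ by (14). We bound three groups of terms.

- By Lemma 2, the terms $\nu(M)Q_M$ total at most $C_\varepsilon e^{-D}\delta\le\varepsilon\delta$.
- By (14), the terms $\nu(M)P_M$ for patterns with at most one member total at most $a(S)/(1-\varepsilon)$.
- The terms $\nu(M)P_M$ for which (8) fails with $x=\Delta+19\varepsilon$ total at most $C_\varepsilon e^{-D/4}\delta\le\varepsilon\delta$.

If $\Delta\ge2r$, Lemma 4 shows that no other terms exist. Since $a(S)\le c_0\delta$, inequality (5) follows.

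If $\Delta<2r$, then $r>0$ and $\kappa>0$. Since $\Delta\ge r$, Lemma 4 shows that all remaining patterns have only heavy members. They contribute at most $\sum_{j\ge2}b(S)^j/j!$. Moreover, (12) gives
$$\Phi(S)\ge\frac{m'}{\ell_0}>\frac{h-2r}{\ell_0}=1-\frac r{\ell_0},$$
so $\Phi(S)\ge1-\kappa$. Hence $A(S)+\kappa B(S)\le\kappa$, which implies $A(S)+B(S)\le1$. Therefore
$$a(S)+b(S)^2/2=c_0\delta\big(A(S)+B(S)^2\big)\le c_0\delta .$$
The terms with $j\ge3$ total $o(\delta)$, and (5) follows again. □

*Proof of Theorem 3.* The function $\Psi$ is a nonnegative constant plus a cost function of the form (4). For small $\delta$, its coefficients lie in $[\delta,\delta^{-2}/2]$. Round them up to powers of $1+\varepsilon$. The algorithm tries the resulting vector, and the oracle's answer $S$ satisfies
$$\Psi(S)\le\beta(1+\varepsilon)^2\,\Psi(S^*).$$
By Lemma 6 and (3), this is at most $1$ for small $\varepsilon$. By Lemma 7 and $c_0<c$, the set $S$ passes the algorithm's final test. □

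### 5.5 Application to Flow-Based and Other Constraints

If only some constant factor in the risk is required, the restriction on $\delta$ disappears.

**Corollary 1.** *Let $\rho_\beta=1/(1-e^{-1/\beta})$. For $\rho>\rho_\beta$, there are a constant $c$ and a polynomial-time $(\rho,c)$-algorithm for all risk levels. For $\rho<\rho_\beta$ and any constant $c$, every $(\rho,c)$-algorithm needs exponentially many calls in the worst case.*

*Proof.* The inequality $\rho>\rho_\beta$ is equivalent to $\ln\frac\rho{\rho-1}<1/\beta$. In that case, apply Theorem 3 with a large risk factor $c_1$ and take $c\ge\max\{c_1,1/\delta_0\}$. Instances with $\delta>\delta_0$ are then trivial. The second statement follows from Theorem 1. □

For weighted `alldifferent` and cardinality constraints, a minimum-cost flow is an exact oracle, also after a variable has been fixed. To filter, run a $(\rho,c)$-algorithm once for each variable-value pair. Delete the pair if no flow exists or infeasibility is reported. No solution of the chance constraint is lost, and every remaining value has a $(\rho t,c\delta)$-feasible support.

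Theorem 2 gives a much cheaper filter. Compute the costs (2) once, with $\rho=4$ and $c=2$, and post `cost-alldifferent`$(X,f,1)$. Régin's algorithm [15] establishes domain consistency for this constraint with one minimum-cost flow and shortest-path computations. Every remaining value then has a $(4t,2\delta)$-feasible support, up to the precision with which the costs are evaluated. No policy tree is needed.

The results also apply without a flow representation. Minimum $s$–$t$ cuts and common bases of two matroids have $\beta=1$. Survivable network design has $\beta=2$ [7], so a constant factor in the risk is attainable for every $\rho>\rho_2\approx2.541$.

## 6 Conclusion and Future Work

For independent nonnegative weights and small risks, the curve $\ln\frac\rho{\rho-1}+\frac1c=\frac1\beta$ separates what a deterministic cost oracle can achieve in polynomial time from what requires exponentially many calls. A single explicit inequality comes within an additive $3/2$ of the best threshold factor on this curve, and it is valid at every risk level.

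The polynomial in Theorem 3 has very high degree, so Theorem 2 is the candidate for implementation. We have not evaluated it experimentally. We do not know whether Theorem 3 holds without the restriction $\delta\le\delta_0$, what happens on the boundary curve, or how many calls are needed to approach it.
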